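\documentclass[review]{elsarticle}
\usepackage[top=2.5cm,bottom=2.5cm,left=2.0cm,right=2.0cm]{geometry}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\Uad{U_{\text{ad}}}

\begin{document}
\begin{frontmatter}

\title{Lower Bounds on the Hessian in Optimal Convection-Cooling and Instability of the Picard Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilinear control problem of He, Hu and Mu, in which a steady incompressible flow minimizes the temperature variance plus $\gamma$ times the enstrophy. For large $\gamma$ their Picard iteration is a contraction. We show that this does not extend to small $\gamma$. On a Lipschitz polygon or polyhedron, and for every nonzero bounded source, all optimal controls are unstable fixed points for a set of weights of lower logarithmic density at least $2/5$. On a simply connected polygon we prove power lower bounds for the largest eigenvalue $\gamma\lambda$ of the Hessian at the optimal controls; every relaxation parameter above $2/\lambda$ is unstable. If a source carries an explicit, arbitrarily small random perturbation and is uniformly positive, then almost surely $\lambda\ge\gamma^{-\beta}$ for each $\beta<1/15$, outside a set of weights of finite logarithmic measure. For any nonzero bounded source, each $\beta<2/5$ is reached at all small $\gamma$ after an $L^2$-small perturbation that depends on $\gamma$. For a class of balanced sources, without perturbation, $\lambda$ has order $\gamma^{-1/2}$ up to a logarithm.
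\end{abstract}

\begin{keyword}
convection-cooling, bilinear control, second order conditions, Picard iteration, ill-conditioning
\end{keyword}

\end{frontmatter}

\section{Introduction}

In forced convection-cooling, a fan or a pump moves a fluid so that the heat produced inside a device is spread out and carried to its cold walls. The designer pays for the motion, and a substantial gain over conduction is possible only when the motion is cheap. It is therefore important to know whether the methods used to compute an optimal flow remain reliable in that regime.

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron with boundary $\Gamma$. For a heat source $f\in L^\infty(\Omega)$, the temperature $T$ and the velocity $\bv$ satisfy
\begin{align}
-\kappa\Delta T+\bv\cdot\nabla T=f,\quad \nabla\cdot\bv=0\quad\text{in }\Omega,\qquad T|_\Gamma=0,\quad \bv|_\Gamma=0. \label{state}
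\end{align}
Write $\langle T\rangle$ for the mean of $T$, and put $DT=T-\langle T\rangle$. He, Hu and Mu \cite{HHM} proposed to minimize
\[
J(\bv)=\frac12\|DT\|_{L^2}^2+\frac\gamma2\|\nabla\bv\|_{L^2}^2 \qquad (P)
\]
over $\Uad=\{\bv\in H_0^1(\Omega)^d:\nabla\cdot\bv=0\}$. By the scaling in \cite[Lemma 4.1]{HHM}, only $\gamma\kappa^4$ matters, and we take $\kappa=1$. They proved existence, derived the optimality system, and obtained second order sufficient conditions for large $\gamma$. Their solver begins with a Picard iteration and finishes with Newton's method. It lowers the cost by $25\%$--$40\%$ in their experiments. They report a change in performance near the smallest weights tested, and they leave the convergence of the scheme open.

Subsequent work treats the nonstationary problem (cf.~\cite{GSYY,HLW}) and finite element error estimates under a second order condition, again verified for large $\gamma$ (cf.~\cite{WZ}). For strong stirring, the literature bounds the attainable cooling (cf.~\cite{BF,DT,MDTY,Tob}), but does not describe the Hessian at an optimal flow. For other control problems, the Picard iteration is known as the forward-backward sweep. It converges under smallness assumptions (cf.~\cite{MMH}), its stability is governed by the reduced Hessian (cf.~\cite{Aut}), and a loss of stability has been observed numerically in mean field games (cf.~\cite{LS}). We know of no earlier instability result for problem $(P)$.

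The present work gives such results at the global minimizers themselves. Let $\lambda$ be the top of the spectrum of $\gamma^{-1}J''$ at an optimal control. The estimates in the proof of \cite[Theorem 3.3]{HHM} place $\gamma^{-1}J''$ within $C\|f\|_{L^2}^2/\gamma$ of the identity, so the Picard map is a contraction for large $\gamma$. On the other hand, the iteration with relaxation parameter $\omega$ is unstable once $\omega\lambda>2$. We prove the following.
\begin{enumerate}[(i)]
\item For every $f\ne0$, all optimal controls have $\lambda>2$ on a set of weights of lower logarithmic density at least $2/5$ (Theorem~\ref{thm:all}).
\end{enumerate}
If $\Omega$ is a simply connected polygon, we also obtain power growth of $\lambda$, which no fixed relaxation can offset.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item Add to a bounded source the arbitrarily small random field \eqref{noise}. Almost surely, if the resulting source is uniformly positive, then $\lambda\ge\gamma^{-\beta}$ for each $\beta<1/15$, outside a set of weights of finite logarithmic measure (Theorem~\ref{thm:random}).
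\item For $f\neq0$, $\beta<2/5$ and all small $\gamma$, a prescribed $L^2$-neighborhood of $f$ contains a bounded source, depending on $\gamma$, with $\lambda\ge\gamma^{-\beta}$ (Theorem~\ref{thm:near}).
\item If $f\ne0$ is continuous and $f=\bw_0\cdot\nabla\varphi$ with $\bw_0\in\Uad$ and $\varphi\in H_0^1(\Omega)$, then $c\gamma^{-1/2}\le\lambda\le C\gamma^{-1/2}\log(1/\gamma)$ for all small $\gamma$ (Theorem~\ref{thm:balanced}).
\end{enumerate}
The difficulty is that the optimal flows are unknown, and that the Hessian contains an indefinite term which could cancel its positive part. For (i)--(iii) we work with the optimal cost as a function of the data. A small Hessian would force this function to be more concave than its size allows. The relation between the two second derivatives is classical in perturbation analysis (cf.~\cite{BS}), and the use of small random perturbations follows the idea of smoothed analysis \cite{ST}.

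Section~\ref{sec:prelim} relates the Picard map to the Hessian and collects properties of the optimal cost. Section~\ref{sec:all} proves (i), and Section~\ref{sec:2d} proves (ii)--(iv). Section~\ref{sec:con} states what remains open.

Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$, and $\Uad$ carries the inner product $(\nabla\cdot,\nabla\cdot)$. The positive constants $c$ and $C$ never depend on $\gamma$ or $\bv$. Logarithmic measure means $d\gamma/\gamma$.

\section{The Picard Map and the Optimal Cost}\label{sec:prelim}

For $\bv\in\Uad$, let $G=G_\bv$ be the inverse of $-\Delta+\bv\cdot\nabla$ with Dirichlet condition. Its adjoint is $G^*=G_{-\bv}$. The convection term vanishes when the equation is tested with a truncation of the solution. Hence the maximum principle holds, and so do the energy and Stampacchia estimates
\begin{align}
\|\nabla Gg\|\le\|g\|_{H^{-1}},\qquad \|Gg\|_{L^\infty}\le C\|g\|, \label{basic}
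\end{align}
uniformly in $\bv$ (cf.~\cite{HHM,Sta}). It is convenient to allow $f\in L^2(\Omega)$.

The map $(\bv,f)\mapsto G_\bv f\in H_0^1(\Omega)$ is analytic. The state, the adjoint state, and their derivatives in a direction $h\in\Uad$ are
\begin{align}
T=Gf,\qquad q=G^*DT,\qquad z=-G(h\cdot\nabla T),\qquad r=G^*(Dz+h\cdot\nabla q). \label{Tqzr}
\end{align}
As computed in \cite[Section 3]{HHM},
\begin{align}
J'(\bv)\cdot h&=\gamma(\nabla\bv,\nabla h)-(q\nabla T,h),\label{grad}\\
J''(\bv)\cdot(h,h)&=\|Dz\|^2+2(Dz,h\cdot\nabla q)+\gamma\|\nabla h\|^2.\label{hess}
\end{align}
In \eqref{hess} we used that $h\cdot\nabla q$ has mean zero. For $g\in L^2(\Omega)$ and $p=G^*g$, integration by parts gives
\begin{align}
\|\nabla p\|^2=(g,p),\qquad (z,g)=(DT,h\cdot\nabla p). \label{dual}
\end{align}

One Picard step of \cite[Section 4.2]{HHM} computes $T$ and $q$ from $\bv$, and then solves the Stokes problem $\gamma(\nabla\Phi(\bv),\nabla h)=(q\nabla T,h)$ for all $h\in\Uad$. We also consider the relaxed map
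\[
\Phi_\omega(\bv)=(1-\omega)\bv+\omega\Phi(\bv)=\bv-\frac\omega\gamma\operatorname{grad}J(\bv),\qquad \omega>0,
\]
where the second equality is \eqref{grad}.

\begin{definition}
Let $V(\gamma,f)=\inf_{\Uad}J$, and set
\[
\lambda(\bv)=\sup_{\|\nabla h\|=1}\frac{J''(\bv)\cdot(h,h)}{\gamma},\qquad
\lambda(\gamma,f)=\min\{\lambda(\bv):\bv\text{ is optimal for }(\gamma,f)\}.
\]
\end{definition}

Thus a lower bound on $\lambda(\gamma,f)$ applies to every optimal control.

\begin{lemma}\label{lem:exist}
If $\bv_n\rightharpoonup\bv$ in $\Uad$ and $f_n\rightharpoonup f$ in $L^2(\Omega)$, then $G_{\bv_n}f_n\to G_\bv f$ in $L^2(\Omega)$. Optimal controls exist, and $\lambda(\gamma,f)$ is well defined and lower semicontinuous on $(0,\infty)\times L^2(\Omega)$.
\end{lemma}
\begin{proof}
The states are bounded in $H_0^1$ and $\bv_n\to\bv$ in $L^4$, so we may pass to the limit in \eqref{state}. This proves the first claim, and existence follows by the direct method.

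Let $\bv_n$ be optimal for $(\gamma_n,f_n)\to(\gamma,f)$, with cost functionals $J_n$. A subsequence converges weakly to some $\bv$, and for every $\bw\in\Uad$,
\[
J(\bv)\le\liminf J_n(\bv_n)\le\limsup J_n(\bv_n)\le J(\bw).
\]
So $\bv$ is optimal. The choice $\bw=\bv$ gives $\|\nabla\bv_n\|\to\|\nabla\bv\|$, and the convergence is strong. The remaining claims follow from the continuity of $J''$ in $(\bv,\gamma,f)$.
\end{proof}

\begin{lemma}\label{lem:unstable}
Let $\bv$ be optimal and $\lambda=\lambda(\bv)$. Then $\lambda\ge1$, and for every $\omega>0$ the spectral radius of $\Phi_\omega'(\bv)$ is at least $(\lambda-1)/(\lambda+1)$. If $\omega\lambda>2$, then $\bv$ is an unstable fixed point: iterations starting arbitrarily close to $\bv$ can leave a fixed neighborhood of it.
\end{lemma}
\begin{proof}
We have $\Phi_\omega'(\bv)=I-\omega H$, where $H$ is the self-adjoint operator representing $\gamma^{-1}J''(\bv)$. The first two terms of \eqref{hess} are bounded by $C\|h\|_{L^4}^2$, so $H-I$ is compact. Thus both $1$ and $\lambda$ lie in the spectrum of $H$, and the spectral radius is at least
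\[
\max\{|1-\omega|,|1-\omega\lambda|\}\ge\frac{\lambda-1}{\lambda+1}.
\]
A fixed point of a $C^2$ map on a Banach space is unstable if the derivative there has spectral radius greater than one \cite[Theorem 5.1.5]{Hen}.
\end{proof}

We shall need the following auxiliary bound on the optimal cost. The flow in its proof is a version of the branching flows of Doering and Tobasco \cite{DT,Tob}, and the length scales are theirs. From now on,
\[
W=W(\gamma)=\gamma^{2/5}\log^2(1/\gamma).
\]

\begin{lemma}\label{lem:cost}
For $0<\gamma\le1/2$ we have $V(\gamma,f)\le C(1+\|f\|^2)W$, where $C$ depends only on $\Omega$.
\end{lemma}
\begin{proof}
Choose coordinates so that $e_1$ is parallel to no face of $\Omega$, and write $\nabla^\perp\psi=\partial_2\psi\,e_1-\partial_1\psi\,e_2$. Let $\delta\le1$ be a smooth function comparable to $\operatorname{dist}(\cdot,\Gamma)$, with $|\nabla\delta|+\delta|\nabla^2\delta|\le C$. Each line parallel to $e_1$ meets $\{\delta<t\}$ in a set of length at most $Ct$.

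Fix $\chi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(2^js)^2=1$ for $s>0$. For $n\ge1$ put $U=2^n$, $\chi_j=\chi(2^j\delta)$, $k_j=(2^jU)^{1/2}$, and
\[
\bv=U\nabla^\perp\sum_{j=0}^n\frac{\chi_j\sin(k_jx_2)}{k_j},\qquad
\phi=\frac2U\sum_{j=0}^n\chi_j\cos(k_jx_2).
\]
Since $2^j\le k_j\le U$ and $|\operatorname{supp}\chi_j|\le C2^{-j}$, we have $\|\nabla\bv\|^2\le CnU^3$.

On $\operatorname{supp}\chi_j$, the field $\phi\bv$ differs from $2(\sum_i\chi_i\cos k_ix_2)^2e_1$ by $O(2^j/k_j)$. Expanding the square gives $\sum_i\chi_i^2$, which equals $1$ where $\delta\ge1/U$, and terms $a\cos(kx_2)$. Here $k$ is $2k_j$ or $k_{j+1}\pm k_j$, so that $k\ge ck_j$, and $a$ is supported in $\operatorname{supp}\chi_j$ with $|a|\le2$ and $|\nabla a|\le C2^j$. For each such term,
\[
a\cos(kx_2)e_1=\nabla^\perp\big(k^{-1}a\sin(kx_2)\big)-k^{-1}\sin(kx_2)\nabla^\perp a.
\]
As $(2^j/k_j)^2=(k_j/U)^2=2^j/U$, we obtain $\phi\bv=e_1+\nabla^\perp\zeta+\mathbf e$, where $\zeta\in C_c^\infty(\Omega)$ and
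\[
|\zeta|^2+|\phi|\le\frac CU,\qquad |\mathbf e|^2+|\partial_1\zeta|^2+|\nabla\phi|^2\le Cm,\qquad m=\frac1{1+U\delta}.
\]
Put $\epsilon=n/U$. The integral of $m$ over the part in $\Omega$ of any line parallel to $e_1$ is at most $C\epsilon$.

Extend $T$ by zero and let $\sigma=\int_{-\infty}^{x_1}T$. The Cauchy--Schwarz inequality on these lines gives
\[
\|\sigma\|+\epsilon^{-1/2}\|m^{1/2}\sigma\|\le C\|T\|,\qquad
\|\nabla\sigma\|+\epsilon^{-1/2}\|m^{1/2}\partial_2\sigma\|\le C\|\nabla T\|.
\]
Test \eqref{state} with $\sigma\phi$. Since $(\partial_1T,\sigma)=-\|T\|^2$ and $(\nabla^\perp\zeta\cdot\nabla T,\sigma)=2(\zeta T,\partial_2T)+(T,\partial_1\zeta\,\partial_2\sigma)$, we find
\begin{align*}
\|T\|^2&=(\nabla T,\nabla(\sigma\phi))+2(\zeta T,\partial_2T)+(T,\partial_1\zeta\,\partial_2\sigma)+(\mathbf e\cdot\nabla T,\sigma)-(f,\sigma\phi)\\
&\le C\epsilon^{1/2}\|T\|\|\nabla T\|+C\epsilon\big(\|\nabla T\|^2+\|f\|\|T\|\big).
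\end{align*}
Together with $\|\nabla T\|^2\le\|f\|\|T\|$, this yields $\|T\|\le C\epsilon\|f\|$. Hence $V\le C(n^2U^{-2}\|f\|^2+\gamma nU^3)$, and we take $U$ comparable to $\gamma^{-1/5}$.
\end{proof}

The next lemma shows that a small Hessian makes $V$ strongly concave in the data.

\begin{lemma}\label{lem:concave}
Let $\bv$ be optimal for $(\gamma,f)$.
\begin{enumerate}[(a)]
\item If $V(\cdot,f)$ has a second order Taylor expansion at $\gamma$, then
\[
\partial_\gamma^2V\le-\frac{2\,\partial_\gamma V}{\gamma\lambda(\bv)}.
\]
\item Let $g\in L^2(\Omega)$ and $\|\nabla h\|=1$. If $s\mapsto V(\gamma,f+sg)$ has a second order Taylor expansion at $0$, then
\[
\partial_s^2V\le\|Gg\|^2-\frac{(r,g)^2}{\gamma\lambda(\bv)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\tau\in\mathbb R$. The cost of $(1+\tau s)\bv$ for the weight $\gamma+s$ is
\[
V+\frac s2\|\nabla\bv\|^2+\frac{s^2}2\Big(\tau^2J''(\bv)\cdot(\bv,\bv)+2\tau\|\nabla\bv\|^2\Big)+o(s^2).
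\]
It is at least $V(\gamma+s,f)$, with equality at $s=0$. Thus $\partial_\gamma V=\frac12\|\nabla\bv\|^2$, and $\tau=-1/(\gamma\lambda(\bv))$ gives (a).

The derivative of $J$ with respect to the source is $q$. Therefore the cost of $\bv+s\tau h$ for the source $f+sg$ is
\begin{align}
V+s(q,g)+\frac{s^2}2\Big(\|DGg\|^2+2\tau(r,g)+\tau^2J''(\bv)\cdot(h,h)\Big)+o(s^2). \label{expand}
\end{align}
The same comparison with $\tau=-(r,g)/(\gamma\lambda(\bv))$ gives (b).
\end{proof}

\section{Instability for an Arbitrary Source}\label{sec:all}

In this section the source is fixed, and we omit it from $V$ and $\lambda$.

\begin{thm}\label{thm:all}
Let $d=2$ or $3$ and $0\ne f\in L^\infty(\Omega)$.
\begin{enumerate}[(a)]
\item We have
\begin{align}
\limsup_{\gamma_1\to0}\frac1{\log(1/\gamma_1)}\int_{\gamma_1}^1\frac{d\gamma}{\gamma\lambda(\gamma)}\le\frac3{10}. \label{harmonic}
\end{align}
In particular, the set $E=\{\gamma:\lambda(\gamma)>2\}$, on which every optimal control is unstable for $\Phi$, satisfies
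\[
\liminf_{\gamma_1\to0}\frac1{\log(1/\gamma_1)}\int_{E\cap(\gamma_1,1)}\frac{d\gamma}\gamma\ge\frac25.
\]
\item Let $\bv\ne0$ be optimal for $\gamma_2$, and let $\varrho=\gamma_2\|\nabla\bv\|^2/(2V(\gamma_2))$ be the share of the control in its cost. If $\lambda\le2$ almost everywhere on $(\gamma_1,\gamma_2)$, then
\[
V(\gamma_1)\ge\varrho V(\gamma_2)\qquad\text{and}\qquad\gamma_2/\gamma_1\le e^{1/\varrho-1}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The function $V$ is concave and nondecreasing, and it is positive because $f\ne0$. Its one-sided derivatives satisfy $V_+'(\gamma)\le V(\gamma)/\gamma$. If $V_-'(\gamma_2)>0$, then $\log V_+'$ is nonincreasing on $(0,\gamma_2)$, and Lemma~\ref{lem:concave}(a) applies almost everywhere. Hence
\begin{align}
\int_s^{\gamma_2}\frac{2\,d\gamma}{\gamma\lambda(\gamma)}\le\log\frac{V_+'(s)}{V_-'(\gamma_2)},\qquad0<s<\gamma_2. \label{integrated}
\end{align}
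By Lemma~\ref{lem:cost}, $V(0+)=0$, so such a $\gamma_2<1$ exists. The same lemma gives $V_+'(s)\le Cs^{-3/5}\log^2(1/s)$. Since $\lambda\ge1$ on $(\gamma_2,1)$, we obtain \eqref{harmonic}. Outside $E$ we have $1/\lambda\ge1/2$, so the complement of $E$ has upper logarithmic density at most $3/5$.

In (b), comparison with $\bv$ gives $V_-'(\gamma_2)\ge\frac12\|\nabla\bv\|^2$. Then \eqref{integrated} yields $sV_+'(s)\ge\varrho V(\gamma_2)$ on $[\gamma_1,\gamma_2)$. At $s=\gamma_1$ this implies the first inequality. Integration gives
\[
V(\gamma_2)\ge V(\gamma_1)+\varrho V(\gamma_2)\log(\gamma_2/\gamma_1),
\]
and the second inequality follows.
\end{proof}

\begin{remark}
The rate $r_J$ plotted in \cite{HHM} is a difference approximation of $\varrho$, and it reaches about $0.35$ in their first example. If the control computed there is globally optimal and $\varrho=0.35$, then part (b) shows that an optimal control cannot remain stable while the weight is lowered by a further factor of $6.5$.
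\end{remark}

\section{Growth of the Hessian in Two Dimensions}\label{sec:2d}

Theorem~\ref{thm:all} leaves open whether a small fixed $\omega$ restores stability. Throughout this section, $\Omega\subset\mathbb R^2$ is a simply connected polygon.

\subsection{A Stream Function Identity}

Every $\bv\in\Uad$ has the form $\nabla^\perp\psi$, with $\psi\in H_0^2(\Omega)$ and $\|\Delta\psi\|=\|\nabla\bv\|$. Testing with a first integral of the flow is a classical device (cf.~\cite{BHN}). Since $\bv\cdot\nabla\psi=0$ and $\Delta\psi$ has mean zero, testing \eqref{state} with $\psi$ gives
\begin{align}
(f,\psi)=-(DT,\Delta\psi). \label{stream}
\end{align}
The right side pairs exactly the two quantities penalized in $(P)$. Unless stated otherwise, we now use a fixed direction
\[
h=\nabla^\perp\eta,\qquad\eta\in C_c^\infty(\Omega),\qquad\|\nabla h\|=1,
\]
and constants may depend on $\eta$.

\begin{lemma}\label{lem:sens}
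Let $\bv$ be optimal for $(\gamma,f)$. Suppose that $a=|(f,\eta)|>0$ and $V\le a^2/16$. Then
\begin{align}
\|Dz\|^2\ge\frac{a^2\gamma}{8V},\qquad(Dz+h\cdot\nabla q,z)\ge\frac14\|Dz\|^2. \label{sens}
\end{align}
\end{lemma}
\begin{proof}
Differentiating \eqref{stream} in the direction $h$ gives $(f,\eta)=-(Dz,\Delta\psi)-(DT,\Delta\eta)$. Since $\|DT\|\le a/2$ and $\|\Delta\psi\|^2\le2V/\gamma$, the first inequality follows. In particular $\|Dz\|^2\ge2\gamma$. By \eqref{hess},
\[
2(Dz+h\cdot\nabla q,z)=\|Dz\|^2+J''(\bv)\cdot(h,h)-\gamma,
\]
and $J''(\bv)\ge0$ at a minimizer.
\end{proof}

The identity also shows that one Picard step can raise a nearly optimal cost to order one.

\begin{corollary}
For $f\ne0$ and all small $\gamma$, there is $\bw\in\Uad$ with $J(\bw)\le2V$ and $J(\Phi(\bw))\ge c$.
\end{corollary}
\begin{proof}
Let $\bv$ be optimal and fix $\eta$ with $a=|(f,\eta)|>0$. After changing the sign of $\eta$ if necessary, \eqref{stream} gives
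\[
J(\bv+th)\ge\sqrt\gamma\,|(f,\psi+t\eta)|\ge\sqrt\gamma\,at,\qquad t\ge0.
\]
So the cost first reaches $2V$ at some $t\le2V/(a\sqrt\gamma)$. At an earlier point $\bw$ of this ray, $J'(\bw)\cdot h\ge a\sqrt\gamma/2$. As $\gamma\|\nabla\bw\|^2\le4V$, we get $\sqrt\gamma\,\|\nabla\Phi(\bw)\|\ge a/2-2\sqrt V$, and $V\to0$.
\end{proof}

\subsection{Positive Sources}

For $b>1$ let $\mathcal P_b=\{f:1/b\le f\le b\text{ a.e.}\}$. We first show that a flow which cools one such source well has a small solution operator. Let $\|G\|_{\rm op}$ and $\|G\|_{\rm HS}$ denote the operator and Hilbert--Schmidt norms on $L^2(\Omega)$. The level set argument below is that of Talenti \cite{Tal} (cf.~\cite{INRZ} for incompressible drifts).

\begin{lemma}\label{lem:G}
For all $\bv\in\Uad$ we have $\|G\|_{\rm HS}\le C$. If $T=Gf$ with $f\in\mathcal P_b$, then
\[
\|G\|_{\rm op}+\|G\|_{\rm HS}^2\le C\|DT\|^{2/3},
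\]
where $C$ depends only on $\Omega$ and $b$.
\end{lemma}
\begin{proof}
We have $T\ge0$. Put $M=\|T\|_{L^\infty}$ and $\mu(s)=|\{T>s\}|$. For $0<s<t<M$, testing with $u=\min\{(T-s)_+,t-s\}$ gives $\|\nabla u\|^2\le b(t-s)\mu(s)$. The planar Sobolev inequality then gives
\[
(t-s)^2\mu(t)\le\|u\|^2\le C\|\nabla u\|_{L^1}^2\le C\big(\mu(s)-\mu(t)\big)(t-s)\mu(s).
\]
Letting $t\downarrow s$, we find $-\mu'\ge c$ almost everywhere on $(0,M)$. Therefore
\begin{align}
\|DT\|^2\ge c\int_0^M(s-\langle T\rangle)^2\,ds\ge\frac{cM^3}{12}. \label{max}
\end{align}

Let $g\in L^\infty(\Omega)$ and $p=G^*g$. Test the equation for $T$ with $p^2$, and the equation for $p$ with $2Tp$. Subtraction yields
\[
(f,p^2)+2\int_\Omega T|\nabla p|^2\,dx=2(g,Tp).
\]
Hence $\|p\|\le2bM\|g\|$, that is, $\|G\|_{\rm op}\le2bM$.

By \eqref{basic}, $G=(-\Delta)^{-1/2}B(-\Delta)^{-1/2}$ with $\|B\|_{\rm op}\le1$. The $j$th Dirichlet eigenvalue of $-\Delta$ is at least $cj$. The inequality $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$ for singular values thus gives $s_j(G)\le C/j$, whatever the source. This proves the first claim. For $f\in\mathcal P_b$ it gives
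\[
\|G\|_{\rm HS}^2\le C\sum_{j\ge1}\min\{M,1/j\}^2\le CM,
\]
and \eqref{max} finishes the proof.
\end{proof}

Fix $\eta\ge0$ for the rest of this subsection. The next lemma says that the mixed derivative $r$ is neither too small nor too oscillatory.

\begin{lemma}\label{lem:r}
Let $b>1$ and let $\gamma$ be small in terms of $b$. If $f\in\mathcal P_b$ and $\bv$ is optimal, then
\begin{align}
\|G\|_{\rm HS}^2\le CW^{1/3},\qquad\|r\|\ge c\gamma^2W^{-11/3},\qquad\|\nabla r\|\le C_0\gamma^{-1}W^{13/6}\|r\|, \label{rbounds}
\end{align}
with constants that are uniform on $\mathcal P_b$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:cost} gives $\|DT\|\le CW^{1/2}$. By Lemma~\ref{lem:G}, the first bound holds and $\|G\|_{\rm op}\le CW^{1/3}$. It follows from \eqref{dual} that $\|\nabla G^*g\|\le CW^{1/6}\|g\|$, and then that $\|\nabla q\|+\|z\|\le CW^{2/3}$.

Now apply \eqref{dual} with $g=Dz+h\cdot\nabla q$, for which $p=r$. The first identity gives
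\[
\|\nabla r\|^2\le CW^{2/3}\|r\|.
\]
Since $(f,\eta)\ge c$, the second identity and \eqref{sens} give
\[
c\gamma/W\le(z,g)=(DT,h\cdot\nabla r)\le CW^{1/2}\|\nabla r\|.
\]
So $\|\nabla r\|\ge c\gamma W^{-3/2}$. Combining the two estimates proves the remaining bounds.
\end{proof}

We now define the random perturbation. Let $\mathcal Q_n$ be the set of dyadic squares of side $2^{-n}$ that meet $\Omega$. Let $Z_Q$ be standard normal variables and $t_n$ uniform variables on $(0,1)$, all independent. For $f_0\in L^\infty(\Omega)$ and $\varepsilon>0$, put
\begin{align}
f=f_0+\sum_{n\ge1}\xi_n,\qquad\xi_n=\frac{\varepsilon\sqrt{t_n}}{n^2}\sum_{Q\in\mathcal Q_n}Z_Q\mathbf 1_{Q\cap\Omega}. \label{noise}
\end{align}
Since $|\mathcal Q_n|\le C4^n$, we have $\mathbb E\|\xi_n\|_{L^\infty}\le C\varepsilon n^{-3/2}$. The series therefore converges in $L^\infty$ almost surely, and $\mathbb E\|f-f_0\|_{L^\infty}\le C\varepsilon$. If $\operatorname{ess\,inf}f_0>0$, then $\operatorname{ess\,inf}f>0$ with probability $1-O(\varepsilon)$. The source $f$ does not depend on $\gamma$.

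\begin{thm}\label{thm:random}
Let $\Omega$ be a simply connected polygon, let $f$ be given by \eqref{noise}, and let $0<\beta<1/15$. For each $b>1$,
\begin{align}
\mathbb E\big[\lambda(\gamma,f)^{-1}\mathbf 1_{\{f\in\mathcal P_b\}}\big]\le C\gamma^\beta,\qquad0<\gamma\le1, \label{moment}
\end{align}
where $C=C(\Omega,b,\varepsilon,\beta)$. Almost surely on the event $\operatorname{ess\,inf}f>0$, we have $\lambda(\gamma,f)\ge\gamma^{-\beta}$ for all $\gamma\in(0,1)$ outside a set of finite logarithmic measure. For such $f$ and every $\omega>0$, the weights in $(0,1)$ at which some optimal control is stable for $\Phi_\omega$ lie in a set of finite logarithmic measure.
\end{thm}
\begin{proof}
As $\lambda\ge1$, it suffices to prove \eqref{moment} for small $\gamma$. Take the constants of Lemma~\ref{lem:r} for $\mathcal P_{4b}$, and let $n$ be the least integer with
\[
2^n\ge2C_0\gamma^{-1}W^{13/6}.
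\]
The right side is $\gamma^{-2/15}$ up to logarithms, so $n$ is comparable to $\log(1/\gamma)$. The event $\mathcal B=\{\|\xi_n\|_{L^\infty}>1/(4b)\}$ has probability at most $C4^ne^{-cn^4}\le C\gamma$.

The function $f_*=f-\xi_n$ is independent of $\xi_n$. Outside $\mathcal B$, the condition $f\in\mathcal P_b$ implies $f_*\in\mathcal P_{2b}$, which in turn implies $f\in\mathcal P_{4b}$. It is therefore enough to fix $f_*\in\mathcal P_{2b}$ and to bound $\mathbb E[\lambda^{-1}\mathbf 1_{\mathcal B^c}]$, where the expectation is now over $\xi_n$ only.

Let $e_Q=2^n\mathbf 1_{Q\cap\Omega}$ for $Q\in\mathcal Q_n$. These functions are orthogonal and have norm at most one. Define
\[
u(y)=V\Big(\gamma,f_*+\sum_Qy_Qe_Q\Big),\qquad y\in\mathbb R^{\mathcal Q_n}.
\]
The random source corresponds to $Y=\sqrt{st_n}\,(Z_Q)_{Q\in\mathcal Q_n}$, where $s=\varepsilon^2n^{-4}4^{-n}$. We estimate $\mathbb E\,\Delta u(Y)$ from both sides.

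The function $u$ is an infimum of quadratic polynomials with uniformly bounded Hessians. So $u-C|y|^2$ is concave, and $0\le u\le C(1+|y|^2)$. By Alexandrov's theorem \cite[Chapter 6]{EG}, $u$ has a second order Taylor expansion almost everywhere, and its distributional Laplacian is the pointwise Laplacian $\Delta u$ plus a nonpositive measure. The Gaussian density $p_t$ of covariance $tI$ satisfies $\partial_tp_t=\frac12\Delta p_t$. Since $st_n$ is uniform on $(0,s)$,
\[
-u(0)\le\int up_s\,dy-u(0)\le\frac12\int_0^s\!\!\int p_t\,\Delta u\,dy\,dt=\frac s2\,\mathbb E\,\Delta u(Y).
\]
With $u(0)\le CW$ and the choice of $n$, this gives
\begin{align}
\mathbb E\,\Delta u(Y)\ge-Cn^4\gamma^{-2}W^{16/3}. \label{below}
\end{align}

Next let $y$ be a point where the Taylor expansion exists, and choose an optimal control that attains $\lambda=\lambda(\gamma,f)$ for the corresponding source. Summing Lemma~\ref{lem:concave}(b) over $g=e_Q$ gives
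\[
\Delta u(y)\le\|G\|_{\rm HS}^2-\frac1{\gamma\lambda}\sum_Q(r,e_Q)^2.
\]
The right side is always at most $C$, by Lemma~\ref{lem:G}. Outside $\mathcal B$ we may use \eqref{rbounds}. Extending $r$ by zero and applying the Poincar\'e inequality on each square, we get
\[
\sum_Q(r,e_Q)^2\ge\|r\|^2-4^{-n}\|\nabla r\|^2\ge\frac34\|r\|^2\ge c\gamma^4W^{-22/3}.
\]
The law of $Y$ is absolutely continuous, and $\lambda$ is measurable by Lemma~\ref{lem:exist}. Hence
\begin{align}
\mathbb E\,\Delta u(Y)\le C\gamma+CW^{1/3}-c\gamma^3W^{-22/3}\,\mathbb E[\lambda^{-1}\mathbf 1_{\mathcal B^c}]. \label{above}
\end{align}
Comparing \eqref{below} and \eqref{above}, we arrive at
\[
\mathbb E[\lambda^{-1}\mathbf 1_{\mathcal B^c}]\le C\gamma^{-3}W^{23/3}+Cn^4\gamma^{-5}W^{38/3}.
\]
Both terms are $\gamma^{1/15}$ times a power of $\log(1/\gamma)$, up to constants. This proves \eqref{moment}.

Apply \eqref{moment} with an exponent in $(\beta,1/15)$. By Tonelli's theorem,
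\[
\int_0^1\frac{\gamma^{-\beta}}{\lambda(\gamma,f)}\frac{d\gamma}\gamma<\infty
\]
almost surely on $\{f\in\mathcal P_b\}$. The set where $\lambda<\gamma^{-\beta}$ then has finite logarithmic measure. Taking the union over integers $b$ and using Lemma~\ref{lem:unstable} gives the last two claims.
\end{proof}

\subsection{Perturbations of an Arbitrary Source}

If the perturbation may depend on the weight, positivity is not needed and the exponent improves.

\begin{thm}\label{thm:near}
Let $\Omega$ be a simply connected polygon, $0\ne f_0\in L^\infty(\Omega)$, $\rho>0$ and $\beta<2/5$. For every sufficiently small $\gamma$, there is $f\in L^\infty(\Omega)$ with $\|f-f_0\|\le\rho$ and $\lambda(\gamma,f)\ge\gamma^{-\beta}$.
\end{thm}
\begin{proof}
Choose $\eta$ with $(f_0,\eta)\ne0$. After decreasing $\rho$, we have $|(f,\eta)|\ge c$ whenever $\|f-f_0\|\le\rho$. By Lemma~\ref{lem:cost}, $V(\gamma,f_0)\le C_1W$. Put $K=2C_1W/\rho^2$. By Lemma~\ref{lem:exist}, the functional
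\[
V(\gamma,f)+\frac K2\|f-f_0\|^2
\]
has a minimizer $f\in L^2(\Omega)$. Comparison with $f_0$ gives $\|f-f_0\|\le\rho$ and $V(\gamma,f)\le C_1W$.

Let $\bv$ be any optimal control for $f$, and write $\lambda=\lambda(\bv)$. The pair $(\bv,f)$ minimizes $J+\frac K2\|f-f_0\|^2$ jointly. By \eqref{expand}, the first and second order conditions give
\begin{align}
q=K(f_0-f),\qquad(r,g)^2\le\gamma\lambda\big(\|DGg\|^2+K\|g\|^2\big)\quad\text{for all }g\in L^2(\Omega). \label{joint}
\end{align}
Thus $f$ is bounded, by \eqref{basic}, and $\|\nabla q\|^2=(DT,q)\le CW^{3/2}$.

By \eqref{sens}, $\|Dz\|^2\ge c\gamma/W$. If $\gamma\lambda\ge\|Dz\|^2/64$, then $\lambda\ge c/W$, which suffices. Suppose instead that $\gamma\lambda<\|Dz\|^2/64$. Then \eqref{hess} forces
\[
\|Dz\|\le3\|h\cdot\nabla q\|\le CW^{3/4}.
\]
Apply the Riesz theorem to the inner product $(DG\,\cdot,DG\,\cdot)+K(\cdot,\cdot)$. By \eqref{joint}, we can write
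\[
r=G^*g_0+p,\qquad Dg_0=g_0,\qquad\|g_0\|^2+K^{-1}\|p\|^2\le\gamma\lambda.
\]
Then $p=G^*g_1$ with $g_1=Dz+h\cdot\nabla q-g_0$. Since $\|g_0\|\le\|Dz\|/8$, we have $\|g_1\|\le CW^{3/4}$, and \eqref{sens} gives $(z,g_1)\ge\|Dz\|^2/8$. Using both identities in \eqref{dual}, we conclude that
\[
c\gamma^2W^{-2}\le(z,g_1)^2\le CW\|\nabla p\|^2\le CW\|g_1\|\|p\|\le CW^{9/4}(\gamma\lambda)^{1/2}.
\]
Hence $\lambda\ge c\gamma^3W^{-17/2}=c\gamma^{-2/5}\log^{-17}(1/\gamma)$.
\end{proof}

\subsection{Balanced Sources}

Finally, we determine the exponent for a class of sources of mean zero, with no perturbation and no exceptional weights.

\begin{thm}\label{thm:balanced}
Let $\Omega$ be a simply connected polygon. Let $f\ne0$ be bounded and continuous, and suppose that $f=\bw_0\cdot\nabla\varphi$ for some $\bw_0\in\Uad$ and $\varphi\in H_0^1(\Omega)$. For all sufficiently small $\gamma$, every optimal control satisfies
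\[
c\gamma^{-1/2}\le\lambda(\bv)\le C\gamma^{-1/2}\log(1/\gamma).
\]
In particular, stability requires $\omega\le C\sqrt\gamma$, and the spectral radius of $\Phi_\omega'(\bv)$ is at least $1-C\sqrt\gamma$ for every $\omega>0$.
\end{thm}
\begin{proof}
Put $A=\gamma^{-1/4}$. The state for the control $A\bw_0$ is $A^{-1}(\varphi+G\Delta\varphi)$, so \eqref{basic} gives $V\le C\sqrt\gamma$. Choose $\eta\ge0$ supported in a ball on which $f$ does not vanish. At an optimal control, \eqref{basic} and \eqref{sens} give
\begin{align}
A^{-1}\|\nabla\bv\|+A\big(\|DT\|+\|\nabla q\|+\|\nabla z\|\big)\le C,\qquad\|Dz\|^2\ge cA^{-2}. \label{scaled}
\end{align}
In view of \eqref{hess}, the lower bound follows if $A^2(z,h\cdot\nabla q)\to0$ along every sequence of optimal controls with $\gamma\to0$.

After passing to a subsequence, $A^{-1}\bv\rightharpoonup\bw$, $Aq\rightharpoonup\bar q$ and $Az\rightharpoonup\bar z$ in $H_0^1$, and $A\,DT\rightharpoonup\vartheta$ in $L^2$. The first three limits are strong in $L^2$. The equations for $T$, $q$ and $z$ give, in the sense of distributions,
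\begin{align}
\nabla\cdot(\vartheta\bw)=f,\qquad\bw\cdot\nabla\bar q=0,\qquad\bw\cdot\nabla\bar z=0. \label{limit}
\end{align}

We claim that $\bw\ne0$ almost everywhere on $\operatorname{supp}\eta$. At almost every point $x$ of $\{\bw=0\}$ we have $\nabla\bw(x)=0$. The $L^2$-differentiability of Sobolev functions \cite[Chapter 6]{EG} and the Lebesgue differentiation theorem then give
\[
\|\bw\|_{L^2(B_\rho(x))}=o(\rho^2),\qquad\|\vartheta\|_{L^2(B_\rho(x))}=O(\rho)
\]
at almost every such point. Test the first equation of \eqref{limit} with a mollifier supported in $B_\rho(x)$, whose gradient is $O(\rho^{-3})$. Letting $\rho\to0$ gives $f(x)=0$, which proves the claim.

By \eqref{limit}, $\nabla\bar q$ and $\nabla\bar z$ are therefore parallel almost everywhere on $\operatorname{supp}\eta$. Thus
\[
A^2(z,h\cdot\nabla q)\to(\bar z,\nabla^\perp\eta\cdot\nabla\bar q)=\int_\Omega\eta\,\nabla^\perp\bar q\cdot\nabla\bar z\,dx=0,
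\]
and the lower bound is proved.

For the upper bound, let $h\in\Uad$ be arbitrary with $\|\nabla h\|=1$, and put $k=\log(1/\gamma)$. We use the planar inequality $\|h\|_{L^{2k}}\le C\sqrt k$, together with \eqref{basic} and \eqref{scaled}, to get
\[
\|\nabla z\|\le\|h\,DT\|\le C\sqrt k\,\|DT\|^{1-1/k}\|DT\|_{L^\infty}^{1/k}\le C\sqrt k\,\gamma^{1/4}.
\]
Since $|(z,h\cdot\nabla q)|\le C\|\nabla z\|\|\nabla q\|$, formula \eqref{hess} gives $J''(\bv)\cdot(h,h)\le Ck\sqrt\gamma$. The last assertions follow from Lemma~\ref{lem:unstable}.
\end{proof}

\begin{example}
Let $\Omega=(0,1)^2$, and let $0\ne f\in C_c^\infty(\Omega)$ have zero integral along each horizontal line. A source together with a sink that is its mirror image in $\{x_1=1/2\}$ is of this kind. Then $\varphi=\int_0^{x_1}f$ has compact support. Theorem~\ref{thm:balanced} applies with $\bw_0=\nabla^\perp(\chi x_2)$, where $\chi\in C_c^\infty(\Omega)$ equals one near $\operatorname{supp}\varphi$.
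\end{example}

\section{Conclusion}\label{sec:con}

For no nonzero source can the convergence of the Picard iteration at large weights be extended to stability of the optimal controls at all small weights. On simply connected polygons, a fixed relaxation does not help for almost every positive source of the form \eqref{noise}, or for the balanced sources of Theorem~\ref{thm:balanced}. Since $1$ lies in the spectrum of $\gamma^{-1}J''$, our lower bounds on $\lambda$ are also lower bounds on the condition number of the Hessian. They concern the continuous problem, so the instability is not caused by discretization.

Several questions are not settled here. For a prescribed positive source, such as $f=1$, we prove instability only on the set of weights in Theorem~\ref{thm:all}. We do not claim that the density $2/5$ or the exponents in Theorems~\ref{thm:random} and~\ref{thm:near} are sharp. In three dimensions we do not know whether $\lambda$ is unbounded. Our results also leave open the behavior of Newton's method and of iterations with a preconditioner adapted to the flow.

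\end{document}
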